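# Split Federated Learning Is Uplink-Optimal: A Min-Cut Theorem for Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) reduces the load of edge devices by cutting a deep neural network (DNN) into a device part and a server part. Existing designs search for the best cut, which leaves open whether an entirely different protocol could do better. In this paper, we answer this question for uplink communication at high resolution. For fully connected and VGG-type networks with GELU activation, we prove that the gradient on $T$ samples, as a function of the samples, has dimension exactly equal to a minimum cut of the network. The cost of a cut is a count of the parameters before it plus $T$ times its width. Consequently, SFL with individual split points minimizes the leading term of the uplink latency among all interactive, randomized protocols that deliver the aggregated gradient, even if downlink and computation are free. With several local steps, ordinary SFL remains optimal whenever the best cut is not at a fully connected layer, and it is always within a factor of two.

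## I. Introduction

### A. Background

A server can obtain a model update from a wireless device in several ways. The device can upload its data. It can train locally and upload the update, as in federated learning (FL) [1]. It can also run the first layers of the DNN and upload their output, as in split learning (SL) [2] and SFL [3].

Xu, Li, Liu, Ling and Wen [4] ask how the DNN should be split to make SFL communication efficient. In their model, every device has its own split point and bandwidth share, the server aggregates the layers above a common depth, and the server's computation and transmission take negligible time. They optimize over the split points and the shares.

Such an optimization compares finitely many protocols. A device could instead mix several cuts, split by channel or image region, send low-rank factors, code across samples, or answer adaptive queries. Deciding whether model splitting is the right approach requires a lower bound that covers all of these.

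### B. Related Works

Many works optimize within the split architecture. Split points are selected for inference in [5] and for training in [4]. Approximation algorithms and complexity results for the resulting scheduling problems are given in [6], [7]. Singh et al. [8] count the traffic of FL and SL and determine when each is smaller. Compression methods such as [9] exploit low rank. These results do not bound the cost of arbitrary protocols.

Bounding communication by the rank of a matrix of derivatives is an idea of Abelson [10], and the connection between dimension and high-resolution coding is classical [11]. The difficulty here is to compute the rank. The parameters are shared by all samples, so dependencies may arise across both layers and samples.

Related ranks occur in the study of data reconstruction. Zhu and Blaschko [12] estimate whether one input can be recovered from its gradient by counting constraints layer by layer. Wang, Lee and Lei [13] prove reconstruction results for batches, and [14] gives local identifiability thresholds for trained two-layer networks. The rank of a different map, from parameters to predictions, is studied in [15]. To our knowledge, the dimension of the batch gradient has not been determined for deep networks with bottlenecks, which is the case in which splitting helps.

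Our proof uses two known tools: Ostrowski's theorem on integrals [16], and rank-one perturbation of a matrix of maximal rank, as in the theory of matrix spaces of Lovász [17].

### C. Contributions

- We prove an exact min-cut formula for the dimension of the batch gradient. It holds for every depth, sample size, label sequence and aggregation depth, and for almost all weights.
- We deduce a lower bound on the uplink of every protocol. SFL matches it for one local step, after a simple reduction of the last uploaded layer. The optimal split points and bandwidth shares have closed forms.
- For several local steps, we show that ordinary SFL is within a factor of two of every protocol, and optimal to leading order whenever the best cut is not at a fully connected layer.

### D. Organization

Section II gives the model, the dimension theorem and the problem. Section III solves the problem. Section IV evaluates the solution on two architectures, and Section V concludes. The proofs are in the Appendix.

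## II. System Model and Problem Formulation

### A. Split Federated Learning Model

The DNN has input $a_0=x\in\mathbb R^{n_0}$ and $L$ layers. Layer $j$ maps $a_{j-1}$ affinely to $z_j\in\mathbb R^{n_j}$. The first $F$ layers, where $0\le F<L$, are convolutional or pooling layers, and the others are fully connected.

- A convolution has stride one, circular padding, a filter no larger than the feature map, and one bias per channel.
- A pooling layer averages each channel over disjoint windows of equal size that tile the map.
- A fully connected layer computes $z_j=W_ja_{j-1}+o_j$.

After pooling, $a_j=z_j$. After any other hidden layer, $a_j=\sigma(z_j)$. Here $\sigma(z)=z\Phi(z)$ is the GELU [18], and $\Phi$ is the standard normal distribution function, with density $\varphi$. There are $n_L+1$ classes with logits $(z_L,0)$, and the loss is cross-entropy.

Let $P_j$ be the number of parameters of layer $j$, and put
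$$c_\ell=\sum_{j=1}^{\ell}P_j,\qquad m_\ell=\min_{0\le j\le\ell}n_j .$$

**Assumption 1.** *Every convolutional layer $j$ has $n_j\ge m_{j-1}$, and $n_F=m_F$.*

Thus the feature maps reach a new minimum size only by pooling, and the last one is the smallest. The layer sizes of VGG16 [19] satisfy this. The fully connected widths are arbitrary, and the assumption is empty if $F=0$.

There are $K$ devices. In one round, a device starts from parameters $\theta$ and holds $T\ge1$ inputs $X=(x_1,\dots,x_T)$ with fixed labels. It divides them into $E$ disjoint mini-batches and takes one gradient step of size $\eta$ on the summed loss of each, ending at $\theta'$.

The server aggregates the layers above a depth $\ell_0$, where $0\le\ell_0<L$. It therefore needs
$$\Psi(X)=\big[(\theta-\theta')/\eta\big]_{\text{layers }\ell_0+1,\dots,L}.$$
For $E=1$, this is the batch gradient of those layers. Full aggregation corresponds to $\ell_0=0$, while [4] takes $\ell_0$ to be the deepest split point. We write $T_k,X_k,\Psi_k$ for device $k$. The devices may have different parameters in layers $1,\dots,\ell_0$.

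### B. Dimension Analysis

Call layer $\ell$ *narrowing* if it is fully connected and $n_\ell<n_{\ell-1}$. Define
$$\hat c_\ell=\begin{cases}c_\ell-n_\ell(n_\ell+1)=c_{\ell-1}+n_\ell(n_{\ell-1}-n_\ell),&\ell\text{ narrowing},\\ c_\ell,&\text{otherwise.}\end{cases}$$
Cut $0$ represents uploading the data. We represent FL by an extra cut $L+1$ with $\hat c_{L+1}=c_{L+1}=c_L$ and $n_{L+1}=0$. With $t^+=\max\{t,0\}$, let
$$R(T)=\min_{0\le\ell\le L+1}\big\{(\hat c_\ell-c_{\ell_0})^++Tn_\ell\big\},\tag{1}$$
$$\bar R(T)=\min_{0\le\ell\le L+1}\big\{(c_\ell-c_{\ell_0})^++Tn_\ell\big\}.\tag{2}$$
The quantity $\bar R(T)$ is the number of reals that ordinary SFL uploads at its best cut.

**Theorem 1.** *Under Assumption 1, for every $T$, every choice of labels and Lebesgue-almost every $(\theta,\eta,X)$,*
$$\operatorname{rank}\frac{\partial\Psi}{\partial X}=R(T)\quad\text{if }E=1,$$
$$R(T)\le\operatorname{rank}\frac{\partial\Psi}{\partial X}\le\bar R(T)\quad\text{for every }E.$$
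*Moreover, $\bar R(T)=R(T)$ unless the smallest minimizer $\ell$ in (1) is a narrowing layer above $\ell_0$. In that case,*
$$\bar R(T)\le\Big(1+\frac{n_\ell+1}{T}\Big)R(T)\le2R(T).\tag{3}$$

*Proof.* See Appendix A. ∎

The main assertion is the lower bound: every loss of dimension in the gradient is explained by one cut.

The lower bound also holds for arbitrarily small perturbations of any real-analytic activation $\sigma_0$. For the activation $(1-t)\sigma_0+t\sigma$, the relevant minor is analytic in $t$ and nonzero at $t=1$. Hence, for a given network, $T$ and labels, the theorem holds for all $t$ outside a discrete set.

### C. Communication Model

The data $(X_1,\dots,X_K)$ have an arbitrary joint density. The server knows the labels and all parameters.

A *protocol* is any interactive procedure in which the server decides which device sends the next bit. Downlink messages, computation and randomness independent of the data are unrestricted. Device $k$ sends at most $B_k$ bits in total, and the server then outputs an estimate $\hat\Psi$.

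As in [4], device $k$ receives a bandwidth share $b_k$ and transmits at rate $b_k\rho_k$, where $\rho_k>0$ is its Shannon rate on the whole band. For a fixed success probability $\pi\in(0,1)$ and a resolution $\epsilon\in(0,1)$, we consider
$$\begin{aligned}(\mathrm{P1})\qquad\tau^*(\epsilon)=\inf_{\text{protocol},\,\{b_k\}}\ &\max_k\frac{B_k}{b_k\rho_k}\\ \text{s.t.}\quad&\mathbb P\Big(\Big\|\hat\Psi-\frac1K\sum_k\Psi_k(X_k)\Big\|_\infty\le\epsilon\Big)\ge\pi,\\ &\sum_kb_k\le1,\quad b_k>0.\end{aligned}$$
The objective counts uplink time only. A lower bound on it remains valid when computing time is added.

## III. Proposed Solution

### A. Optimal Model Splitting

Each device selects a minimizer $\ell$ of (1) if $E=1$, and of (2) otherwise. It then runs the following procedure, quantizing every uploaded number.

**Algorithm 1: One round at cut $\ell$**

1. For each mini-batch, the device uploads $z_\ell$ for every sample. The server takes a gradient step on its copy of the layers above $\ell$ and returns the loss gradients $\delta_i$ with respect to $z_\ell$. The device takes a gradient step on its own layers. If $\ell=L+1$, all of this is local.
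2. The device uploads its part of the update above layer $\ell_0$.
3. If $E=1$ and $\ell>\ell_0$ is narrowing, the update of layer $\ell$ in step 2 is replaced by $GN$. Here $G$ is the gradient with respect to $W_\ell$, and the columns of $N$ are a fixed basis of $\ker W_\ell$.

Step 3 loses nothing. The server already knows the bias gradient $\sum_i\delta_i$, and it knows
$$GW_\ell^\top=\sum_i\delta_i\,\big(z_\ell(x_i)-o_\ell\big)^\top .$$
When $W_\ell$ has full row rank, $[\,W_\ell^\top\ N\,]$ is invertible, so $GN$ determines $G$. Algorithm 1 therefore uploads $R(T)$ numbers if $E=1$ and $\bar R(T)$ numbers otherwise.

### B. Bandwidth Allocation and Optimality

**Theorem 2.** *Under Assumption 1, for almost all parameters and step sizes, every protocol feasible for P1 satisfies*
$$B_k\ge R(T_k)\log_2(1/\epsilon)-O(1),\qquad k=1,\dots,K.\tag{4}$$
*If $E=1$, or if $R(T_k)=\bar R(T_k)$ for all $k$, then*
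$$\tau^*(\epsilon)=\Big(\sum_{k=1}^K\frac{R(T_k)}{\rho_k}\Big)\log_2\frac1\epsilon+O(1),\tag{5}$$
*and Algorithm 1 attains (5) with*
$$b_k=\frac{R(T_k)/\rho_k}{\sum_{k'}R(T_{k'})/\rho_{k'}}.\tag{6}$$
*In the remaining cases, it attains the right side of (5) with $\bar R$ in place of $R$ in (5) and (6). The $O(1)$ terms depend neither on $\epsilon$ nor on the protocol.*

*Proof.* See Appendix B. ∎

For a given network and aggregation depth, the uplink-optimal split point of a device thus depends only on its number of samples. The channels affect only the bandwidth shares.

### C. Device Memory

The bound also applies when the front-end never leaves the device. Take $\ell_0=0$, and require only that the update be recoverable from the server's view together with $S_k$ bits retained by each device. Regarding these bits as a final message, (4) gives
$$S_k+B_k\ge R(T_k)\log_2(1/\epsilon)-O(1).$$
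SFL with a private front-end retains $c_\ell$ numbers and uploads $T_kn_\ell$ numbers. If $\ell$ minimizes (1) and is not narrowing, no protocol can reduce the leading term of either resource without increasing that of the other.

## IV. Numerical Results

We evaluate (1) for the layer sizes of VGG16, with $224\times224\times3$ inputs, 1000 classes, $\ell_0=0$ and the layer types of Section II.

| Samples $T$ | Optimal cut | $R(T)$ |
|---|---|---|
| 1 to 117 | input | $150{,}528\,T$ |
| 118 to 4096 | last pooling layer | $14{,}714{,}688+25{,}088\,T$ |
| 4097 to 9193 | first fully connected layer | $100{,}697{,}920+4096\,T$ |
| 9194 or more | FL | $138{,}353{,}447$ |

At $T=1500$, the sample count used in [4], the update has dimension $52{,}346{,}688$. FL uploads 2.6 times as many numbers, and sending the data takes 4.3 times as many. The best cut is a pooling layer, so ordinary SFL is optimal to leading order for any number of local steps.

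For the fully connected widths $(3072,128,4096,4096,9)$ and $T=1500$, the best cut is the first layer and $R(T)=568{,}832$. FL uploads 31 times as many numbers, while ordinary SFL is within 3% of the lower bound.

## V. Conclusion

We showed that the dimension of a DNN's batch gradient equals a minimum cut of the network. As a result, model splitting is optimal among all protocols for delivering the gradient over orthogonal uplinks at high resolution, with data upload and FL as its two extreme cases.

The result concerns reproducing one round of training on data that have a density. We have not estimated the $O(1)$ terms, so it does not exclude gains from coarse compression. It also does not cover ReLU, max pooling or zero padding. For several local steps and a narrowing cut, the dimension is determined only within (3).

## Appendix

### A. Proof of Theorem 1

#### 1) Additional notation

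A nonzero real-analytic function on a Euclidean space vanishes only on a null set. An analytic matrix therefore has its largest rank almost everywhere. We call this its *generic rank*, and we say that a property holds *generically* if it holds almost everywhere. Until the last step, $E=1$.

Consider a layer $j$ with parameters, having $C$ output channels and fan-in $f$, so that $P_j=C(f+1)$. A *slot* $\alpha$ is a pair consisting of a sample and a position. A fully connected layer has one position, $C=n_j$ and $f=n_{j-1}$.

Let $u_\alpha\in\mathbb R^f$ be the patch of $a_{j-1}$ read at slot $\alpha$, and let $\bar u_\alpha=(1,u_\alpha)$. Write $e$ and $\delta$ for the loss gradients with respect to $a_j$ and $z_j$. The gradient of the layer is
$$G_j=\sum_\alpha\delta_\alpha\bar u_\alpha^\top\in\mathbb R^{C\times(f+1)}.$$

A dot denotes differentiation in a direction $v\in\mathbb R^{Tn_0}$ of the data. Put $D=\sigma'(z)$ and $s=\sigma''(z)$. In a layer with an activation,
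$$\dot a=D\odot\dot z,\qquad\delta=D\odot e,\qquad\dot\delta=s\odot e\odot\dot z+D\odot\dot e.\tag{7}$$
At the output, let $p$ and $y$ be the first $n_L$ class probabilities and label indicators. Then
$$\delta=p-y,\qquad\dot\delta=H\dot z,\qquad H=\operatorname{diag}(p)-pp^\top.\tag{8}$$
Between layers, these quantities propagate by the linear maps of the network and their transposes. Finally,
$$\dot G_j=\sum_\alpha\big[\dot\delta_\alpha\bar u_\alpha^\top+\delta_\alpha(0,\dot u_\alpha)^\top\big].\tag{9}$$
Let $M_q$ be the linear map $v\mapsto(\dot G_j)_{j\ge q}$. Thus $\partial\Psi/\partial X=M_{\ell_0+1}$.

We work with a *relaxed network*. A *configuration* consists of $\theta$, $X$ and arbitrary real values for all entries of $D$, $s$ and $p$, separately for each sample. The forward pass uses $a=D\odot z$, and we call the entries of $D$ *gates*. Equations (7)–(9) define $M_q$ as a matrix of polynomials in the configuration. Let $r_q$ be its generic rank, with $r_{L+1}=0$.

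#### 2) Reduction to the relaxed network

**Lemma 1.** *The generic rank of $M_q$ in the GELU network is at least $r_q$.*

*Proof.* We use two classical results.

- *Ostrowski* [16]. Let $\mathbb F\supset\mathbb C$ be a field of meromorphic functions on $\mathbb C$ that is closed under differentiation. If meromorphic functions whose derivatives lie in $\mathbb F$ are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$.
- *Liouville* (see [20]). The function $\Phi$ is not elementary.

We first claim that the following functions of $(\theta,X)$ are algebraically independent:

- the coordinates of $\theta$ and $X$;
- $\Phi(z)$ and $\varphi(z)$, for every entry $z$ that is passed to an activation, over all samples;
- $\exp(z)$, for every output entry $z$, over all samples.

Order the channels layer by layer, and add the functions of one channel $h$ at a time. Write a supposed relation as $\sum_\mu Q_\mu\,\mu=0$. Here the $\mu$ are distinct monomials in the new functions, and the $Q_\mu$ are polynomials in $\theta$, $X$ and the earlier functions.

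Choose one weight $w$ of channel $h$. At slot $\alpha$, this channel has the value $z_\alpha=t_\alpha w+t'_\alpha$, where the $t_\alpha$ are distinct entries of the preceding layer. Each $t_\alpha$ is an average of inputs, or of products $z\Phi(z)$ from the preceding activated layer. Different $\alpha$ use disjoint sets of these terms.

By the induction hypothesis, no nontrivial rational combination of the $t_\alpha$, or of the $t_\alpha^2$, vanishes identically. Hence both families are linearly independent over $\mathbb Q$ for almost every choice of the coordinates other than $w$. Fix such a choice. The earlier functions do not depend on $w$, so the $Q_\mu$ become polynomials in $w$.

For an output channel, distinct monomials in the $\exp(z_\alpha)$ have distinct exponential growth rates as $w\to+\infty$. They are therefore linearly independent over $\mathbb C(w)$.

For a hidden channel,
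$$\prod_\alpha\varphi(z_\alpha)^{k_\alpha}=\exp\Big(-\frac{w^2}2\sum_\alpha k_\alpha t_\alpha^2+O(w)\Big).$$
The same argument shows that the $\varphi(z_\alpha)$ are algebraically independent over $\mathbb C(w)$. Let $\mathbb F$ be the field they generate over $\mathbb C(w)$.

Suppose that the $\Phi(z_\alpha)$ are algebraically dependent over $\mathbb F$. Ostrowski's theorem gives $g=\sum_\alpha\gamma_\alpha\Phi(z_\alpha)\in\mathbb F$ with some $\gamma_\alpha\ne0$. For this $\alpha$, let $\psi$ be the automorphism of $\mathbb F$ over $\mathbb C(w)$ that doubles $\varphi(z_\alpha)$ and fixes the other generators. It commutes with differentiation, so
$$(\psi g-g)'=\gamma_\alpha t_\alpha\varphi(z_\alpha).$$
Thus $\Phi(z_\alpha)\in\mathbb F$, contradicting Liouville's theorem.

In both cases every $Q_\mu$ vanishes almost everywhere, hence identically. By induction, it is the zero polynomial. This proves the claim. We may replace the output exponentials by the entries of $p$, since each family consists of rational functions of the other.

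Next, replace $\sigma$ by $\sigma_\beta(z)=\sigma(\beta z)/\beta$, where $\beta>0$. This amounts to rescaling the parameters, so it preserves the generic rank and the claim. With $\Phi$ and $\varphi$ evaluated at $\beta z$,
$$\sigma_\beta=z\Phi,\qquad\sigma_\beta'=\Phi+\beta z\varphi,\qquad\sigma_\beta''=\beta(2-\beta^2z^2)\varphi.$$
Every minor of $M_q$ is thus a polynomial in algebraically independent functions. It is a nonzero function as soon as this polynomial is nonzero at some assignment of its variables.

Take a configuration of rank $r_q$ in which all hidden entries $z$ are nonzero. Keep its $\theta$, $X$ and $p$, and assign
$$\Phi=D,\qquad\varphi=-\frac{s}{\beta^3z^2}.$$
Then $\sigma_\beta=Dz$ exactly, while $\sigma'_\beta\to D$ and $\sigma''_\beta\to s$ as $\beta\to\infty$. Some minor of order $r_q$ is therefore nonzero for large $\beta$. ∎

The next three lemmas concern the relaxed network.

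#### 3) Ranks within one layer

**Lemma 2.** *For each sample, the maps $v\mapsto\dot z_q$ and, for $q<L$, $v\mapsto\dot a_q$ have generic rank $m_q$.*

*Proof.* The rank is at most $m_q$ because these maps pass through every earlier layer. Generic gates are nonzero, so it suffices to attain $m_q$ for $\dot z_q$.

Let $q\le F$, and let layer $j$ have $C_j$ channels and $n_j/C_j$ positions. Distribute $m_q$ tokens as evenly as possible among the positions of layer $q$. Moving toward the input, keep their positions across convolutions, and distribute them as evenly as possible within each pooling window. A position of layer $j$ then holds at most $\lceil m_qC_j/n_j\rceil\le C_j$ tokens.

Again moving toward the input, give distinct channels to the tokens at each position, keeping the channels unchanged across pooling. Let each convolution act only within a position, through a generic matrix on the channels. Set the gates to one at the tokens and to zero elsewhere. The submatrix of the Jacobian from the input tokens to the tokens of layer $q$ is then a product of invertible matrices.

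For generic fixed weights and gates, Assumption 1 now implies that $x\mapsto a_F$ is an affine surjection. Fully connected layers with unit gates multiply its linear part by generic matrices. This gives rank $m_q$ for $q>F$. ∎

Fix a layer $q$ with parameters. For a set $I$ of its slots, define
$$\mathcal K=\{v:\dot z_q=0\},\qquad Z=\dot G_q(\mathcal K),\qquad V_I=\operatorname{span}\{\gamma\bar u_\alpha^\top:\gamma\in\mathbb R^C,\ \alpha\in I\}.$$
On $\mathcal K$, all later forward derivatives vanish. Hence $\dot G_j=0$ for $j>q$, and only the second term of (9) remains in $\dot G_q$. Put
$$\zeta_q=\begin{cases}\min\{T(m_{q-1}-n_q),\ n_q(n_{q-1}-n_q)\},&n_q<m_{q-1},\\0,&\text{otherwise.}\end{cases}$$

We use the following *cyclic rule*. Suppose that each of $T$ samples takes the next $\kappa\le g$ items from a cycle of $g$ items. The loads of the items differ by at most one, so for every integer $n\ge0$,
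$$\sum_{\text{items}}\min\{\text{load},n\}=\min\{T\kappa,\ gn\}.\tag{10}$$

**Lemma 3.** *Generically, for every set $I$ of slots,*
$$\dim(Z+V_I)=\min\{P_q,\ \zeta_q+C|I|\}.$$
*In particular, $\dim Z=\zeta_q$.*

*Proof. Case 1: $n_q\ge m_{q-1}$.* By Lemma 2, $\mathcal K=\{v:\dot a_{q-1}=0\}$, so $Z=0$. It suffices to show that any $t\le f+1$ of the vectors $\bar u_\alpha$ are generically independent.

The entries of $a_{q-1}$ can be given arbitrary values through the inputs or the preceding gates, so we regard them as variables. Form a $t\times t$ matrix from the chosen vectors, using the constant column and any $t-1$ other columns. Each variable occurs at most once in each row and each column.

The determinant of such a matrix is a nonzero polynomial. This is clear for $t=1$. Otherwise, choose a variable, and suppose it occurs $d$ times. The coefficient of its $d$th power is, up to sign, the determinant left after deleting those $d$ rows and columns. That is a smaller matrix of the same kind, so induction applies.

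*Case 2: $n_q<m_{q-1}$.* By Assumption 1, the layer is fully connected, and its slots are the samples. Write $n=n_q=C$, $m=m_{q-1}$ and $\kappa=m-n$, and recall that $f=n_{q-1}$. Let $A_i\subset\mathbb R^f$ be the range of $v\mapsto\dot u_i$. Then
$$Z=\sum_i\big\{\delta_i(0,\xi)^\top:\xi\in A_i\cap\ker W_q\big\}.$$
Generically, $A_i\cap\ker W_q$ has dimension $\kappa$ and $\ker W_q$ has dimension $f-n$. This gives $\dim Z\le\zeta_q$ and the required upper bound.

For the lower bound, it suffices to exhibit one configuration at which $v\mapsto\dot z_q$ has rank $Tn$ and $Z+V_I$ is large enough. Indeed, at every such configuration, $Tn+\dim(Z+V_I)$ is the rank of the polynomial matrix
$$(v,(\gamma_i)_{i\in I})\mapsto\Big(\dot z_q,\ \dot G_q+\sum_{i\in I}\gamma_i\bar u_i^\top\Big).$$

We first show that, independently for each sample, we can prescribe $\delta_i$ and $u_i$ arbitrarily, and make $A_i$ arbitrarily close to any coordinate subspace $\mathbb R^S$ with $|S|=m$.

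The vector $\delta_i$ is set by $p$ if $q=L$, and by the gates of layer $q$ otherwise. This uses the fact that all entries of $e$ are generically nonzero, as is seen by taking all weights, gates and entries of $p-y$ positive.

If $q-1=F$, then $m=f$, and the statements about $u_i$ and $A_i$ follow because $x\mapsto a_F$ is onto. If $q-1>F$, take generic weights and unit gates strictly between layers $F$ and $q-1$. Then $z:=z_{q-1}=Ja_F+o$, where $J$ has rank $m$, any $m$ of its rows are independent, and $o$ is generic.

Given a target $u$ and a small $t\neq0$, choose the input so that $z_h=tu_h$ for $h\in S$. For $h\notin S$, the entry $z_h$ tends to a nonzero constant as $t\to0$, since $o$ is generic. Set the gates of layer $q-1$ to
$$D_h=1/t\quad(h\in S),\qquad D_h=u_h/z_h\quad(h\notin S).$$
Then $D\odot z=u$, and the range of $\operatorname{diag}(D)J$ tends to $\mathbb R^S$.

We now choose the configuration. We may assume $|I|\le f+1$. Take $W_q=[\,\mathrm{Id}_n\ 0\,]$, and take the $\delta_i$ in general position. Number the columns of $G_q$ by $0,\dots,f$. Choose the $u_i$, $i\in I$, successively from the list consisting of zero and the standard basis vectors. Then $V_I$ consists of all matrices supported on the first $|I|$ columns.

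Let $Q$ be the set of columns in $\{n+1,\dots,f\}$ that are not among these. Give each sample $\min\{\kappa,|Q|\}$ columns of $Q$ by the cyclic rule, and complete them to a set $S_i\subset\{n+1,\dots,f\}$ of size $\kappa$. Let $A_i$ approach the coordinate subspace on $\{1,\dots,n\}\cup S_i$.

Near the limit, $W_qA_i=\mathbb R^n$, and $A_i\cap\ker W_q$ approaches $\mathbb R^{S_i}$. By (10) and lower semicontinuity of rank,
$$\dim(Z+V_I)\ge n|I|+\min\{T\kappa,\ T|Q|,\ n|Q|\}.$$
If $|I|\le n+1$, then $|Q|=f-n\ge\kappa$, and the right side is $n|I|+\zeta_q$. Otherwise $T>n$ and $|Q|=f+1-|I|$, so it is $\min\{n|I|+T\kappa,\ P_q\}$. Both values give the required bound. ∎

#### 4) Adding one layer

**Lemma 4.** *For every layer $q$ with parameters,*
$$r_q\ge\min\{Tm_q+\zeta_q,\ P_q+r_{q+1}\}.\tag{11}$$

*Proof. Hidden layers.* Choose a configuration with the following generic properties:

- the conclusions of Lemmas 2 and 3 hold;
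- all entries of $e$ in layer $q$ are nonzero;
- $M_{q+1}$ has its generic rank, and so does every matrix obtained by appending to $M_q$ a set of the rows $v\mapsto\dot z_{\alpha h}$ of layer $q$.

Let $\mathcal N=\ker M_q$. The row $\dot z_{\alpha h}$ vanishes on $\mathcal N$ exactly when appending it leaves the rank unchanged. For fixed $\alpha$, this property does not depend on $h$. Indeed, permuting the channels of layer $q$, together with their gates, entries of $s$, and incoming and outgoing parameters, preserves the set of configurations and only permutes the rows of $M_q$.

Let $I$ be the set of slots at which these rows do not vanish on $\mathcal N$. There are three cases.

*(i) $I$ is empty.* Then $\mathcal N\subset\mathcal K$, and
$$r_q=\operatorname{codim}\mathcal K+\dim M_q(\mathcal K)=Tm_q+\zeta_q.$$

*(ii) $Z+V_I$ is the whole space $\mathbb R^{C\times(f+1)}$.* Let $\alpha\in I$, and let $h$ be any channel. By (7) and (9), increasing $s_{\alpha h}$ by $t$ changes $M_q$ to $M_q+t\Delta$, where
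$$\Delta v=e_{\alpha h}\,\dot z_{\alpha h}(v)\,\big(\mathbf 1_h\bar u_\alpha^\top,0,\dots,0\big)$$
and $\mathbf 1_h$ is the $h$th basis vector.

Choose $v\in\mathcal N$ with $\dot z_{\alpha h}(v)\ne0$. For $t\neq 0$, the range of $M_q+t\Delta$ contains $\Delta v$. If this vector were outside the range of $M_q$, the rank would exceed $r_q$ for small $t\neq0$, which is impossible.

The range of $M_q$ therefore contains $V_I\times\{0\}$. It also contains $M_q(\mathcal K)=Z\times\{0\}$. Hence it contains the whole first block, and $r_q=P_q+r_{q+1}$.

*(iii) $I$ is nonempty and $Z+V_I$ is not the whole space.* We show that this cannot occur. By Lemma 3, the vectors $\bar u_\alpha$, $\alpha\in I$, are independent and $Z\cap V_I=0$.

Let $\mathcal K_I=\{v:\dot z_\alpha=0\text{ for all }\alpha\notin I\}$, which contains $\mathcal N$. Replace every entry of $s$ in layer $q$ by a number $t$. This does not change $\mathcal K$, $\mathcal K_I$, $Z$ or the restriction of $M_q$ to $\mathcal K$. The map induced by $\dot G_q$ from $\mathcal K_I/\mathcal K$ to $\mathbb R^{C\times(f+1)}/Z$ becomes
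$$v\mapsto t\sum_{\alpha\in I}(e_\alpha\odot\dot z_\alpha)\bar u_\alpha^\top+(\text{a map independent of }t).$$
The coefficient of $t$ is injective, so the whole map is injective for large $t$.

At this new configuration, $\ker M_q\cap\mathcal K_I$ equals $\mathcal N\cap\mathcal K$. At the original configuration it equals $\mathcal N$, and there its dimension is minimal by our choice. Hence $\mathcal N\subset\mathcal K$, contradicting $I\ne\emptyset$.

*Output layer.* Start from a generic configuration, and write $m=m_{L-1}$.

Suppose $n_L\le m$. Replace $W_L$ by $tW_L$, which leaves $\mathcal K$ and $Z$ unchanged. As $t\to\infty$, the map $M_L/t$ tends to
$$v\mapsto\sum_iH_iW_L\dot u_i\,\bar u_i^\top.$$
The $H_i$ are invertible, so by Lemma 2 this limit has range $V_I$, with $I$ the set of all samples. The range of $M_L$ contains $Z$ for every $t\neq0$. By Lemma 3, for large $t$ its dimension is at least $\dim(Z+V_I)=\min\{P_L,\ \zeta_L+Tn_L\}$.

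Suppose $n_L>m$. Give each sample $m$ outputs by the cyclic rule, and let $\chi_i$ be their indicator vector. Put $p_i=\chi_i/t$, and replace $W_L$ by $t^2W_L$. Then $M_L/t$ tends to
$$v\mapsto\sum_i\operatorname{diag}(\chi_i)W_L\dot u_i\,\bar u_i^\top.$$
For generic $W_L$, the $m$ selected entries of $W_L\dot u_i$ take arbitrary values. The $\bar u_i$ are in general position by Lemma 3. By (10), the limit has rank $\min\{Tm,P_L\}$. ∎

#### 5) Completing the proof of Theorem 1

*Lower bound.* A pooling layer has $r_q=r_{q+1}$. Iterating (11) shows that $r_{\ell_0+1}$ is at least the minimum of $c_L-c_{\ell_0}$ and the numbers
$$c_{q-1}-c_{\ell_0}+Tm_q+\zeta_q,\tag{12}$$
where $q>\ell_0$ ranges over the layers with parameters. The first quantity is the cost of cut $L+1$ in (1). By the definition of $\zeta_q$, each number (12) falls under one of two cases.

- We have $Tm_q+\zeta_q=Tm_{q-1}$. Choose $\ell\le q-1$ with $n_\ell=m_{q-1}$. Since $\hat c_\ell\le c_{q-1}$, the number (12) is at least the cost of cut $\ell$.
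- Layer $q$ is narrowing and $Tm_q+\zeta_q=Tn_q+n_q(n_{q-1}-n_q)$. Then (12) equals the cost of cut $q$.

Thus $r_{\ell_0+1}\ge R(T)$, and Lemma 1 gives the lower bound for $E=1$.

For general $E$, the map $\Psi$ is the sum of the $E$ successive mini-batch gradients. It is analytic in $(\theta,\eta,X)$, and at $\eta=0$ it equals the batch gradient. Some minor of order $R(T)$ is therefore a nonzero analytic function, and hence is nonzero almost everywhere.

*Upper bound.* Without quantization, Algorithm 1 expresses $\Psi$ as a smooth function of the uploaded numbers, which are smooth functions of $X$. Their count bounds the rank.

*Comparison of $R$ and $\bar R$.* Let $\ell$ be the smallest minimizer in (1). Its costs in (1) and (2) agree unless it is narrowing and $\ell>\ell_0$. In that case cut $\ell-1$ is strictly more expensive, so
$$n_\ell(n_{\ell-1}-n_\ell)+Tn_\ell<Tn_{\ell-1}.$$
This gives $T\ge n_\ell+1$. Now (3) follows from $\bar R(T)\le R(T)+n_\ell(n_\ell+1)$ and $R(T)\ge Tn_\ell$. ∎

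### B. Proof of Theorem 2

By Fubini's theorem, for almost all parameters and step sizes, Theorem 1 holds at every device for almost all data. Fix such a choice, with all fully connected weight matrices of full rank.

*Lower bound.* Fix $k$, and write $R=R(T_k)$. By analyticity, one fixed minor of order $R$ of $\partial\Psi_k/\partial X_k$ is nonzero almost everywhere. The corresponding $R$ coordinates of $\Psi_k$ form a submersion outside a null set, so under this map the preimage of every null set is null.

Let $Y\in\mathbb R^R$ consist of the same coordinates of the average update, and let $X_{-k}$ denote the other devices' data. Given $X_{-k}$, the variable $X_k$ has a density, and therefore so does $Y$. The law of $(Y,X_{-k})$ is thus absolutely continuous with respect to
$$\nu=\text{Lebesgue measure}\otimes\operatorname{law}(X_{-k}).$$
Consequently, there is a $\nu_0>0$ such that every set of probability at least $\pi$ has $\nu$-measure at least $\nu_0$.

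Take a feasible protocol, and fix its randomness at a value for which the success probability is at least $\pi$. For each $X_{-k}$, the output is determined by the bits of device $k$, so it has at most $2^{B_k}$ possible values. Success requires $Y$ to lie in one of at most $2^{B_k}$ cubes of side $2\epsilon$. Hence
$$2^{B_k}(2\epsilon)^R\ge\nu_0,$$
which proves (4).

If the latency is $\tau$, then $B_k/\rho_k\le b_k\tau$ for every $k$. Summing gives $\tau\ge\sum_kB_k/\rho_k$, which proves the lower bound in (5).

*Upper bound.* Choose a compact set of data with probability at least $\pi$. The output of Algorithm 1 is a smooth function of the data and of the finitely many errors added to the uploaded numbers, and it is exact when these errors vanish. On the compact set, with errors of size at most one, this function is Lipschitz and all uploaded numbers are bounded.

A uniform quantizer whose step is a sufficiently small constant times $\epsilon$ therefore gives output error at most $\epsilon$. It uses $\log_2(1/\epsilon)+O(1)$ bits per number. The counts in Section III-A and the shares (6) give the stated latencies. ∎

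## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, vol. 116, 2018.

[3] C. Thapa, M. A. P. Chamikara, S. Camtepe and L. Sun, "SplitFed: When federated learning meets split learning," *AAAI*, 2022.

[4] C. Xu, J. Li, Y. Liu, Y. Ling and M. Wen, "Accelerating split federated learning over wireless communication networks," arXiv:2310.15584, 2023.

[5] Y. Kang et al., "Neurosurgeon: Collaborative intelligence between the cloud and mobile edge," *ASPLOS*, 2017.

[6] W. Wei and X. Chen, "Efficient resource optimization for split federated learning," arXiv:2608.17849, 2026.

[7] R. Ganian, F. Mc Inerney and D. Tsigkari, "Makespan minimization in split learning: From theory to practice," arXiv:2602.06693, 2026.

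[8] A. Singh, P. Vepakomma, O. Gupta and R. Raskar, "Detailed comparison of communication efficiency of split learning and federated learning," arXiv:1909.09145, 2019.

[9] T. Vogels, S. P. Karimireddy and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," *NeurIPS*, 2019.

[10] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[11] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, vol. 10, 1959.

[12] J. Zhu and M. Blaschko, "R-GAP: Recursive gradient attack on privacy," *ICLR*, 2021.

[13] Z. Wang, J. D. Lee and Q. Lei, "Reconstructing training data from model gradient, provably," arXiv:2212.03714, 2022.

[14] "The role of weight decay in training data reconstruction from feature-learning networks," arXiv:2612.09583, 2026.

[15] L. Madden and C. Thrampoulidis, "Memory capacity of two layer neural networks with smooth activations," arXiv:2308.02001, 2023.

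[16] A. Ostrowski, "Sur les relations algébriques entre les intégrales indéfinies," *Acta Math.*, vol. 78, 1946.

[17] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Bol. Soc. Brasil. Mat.*, vol. 20, 1989.

[18] D. Hendrycks and K. Gimpel, "Gaussian error linear units (GELUs)," arXiv:1606.08415, 2016.

[19] K. Simonyan and A. Zisserman, "Very deep convolutional networks for large-scale image recognition," *ICLR*, 2015.

[20] M. Rosenlicht, "Integration in finite terms," *Amer. Math. Monthly*, vol. 79, 1972.
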